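# A Short Proof for Minimizing L$^\natural$-convex Functions with a Linear Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Hayashi, and Nagano considered minimizing the piecewise linear extension of an integer-valued L$^\natural$-convex function with bounded effective domain, subject to one linear inequality with positive integral coefficients and an integral right-hand side. Their algorithm combines a binary search with minimum-ratio and maximum-ratio computations. We give a short proof of their running-time bound for a simpler algorithm, a plain binary search over the integers. Its validity rests on one rounding inequality, and no subdifferentials, ratio problems, or parametric submodular minimization are needed. The proof also covers data that are small compared with the dimension, where the original iteration count fails. The search applies as well to integral weights of arbitrary sign and to integer-valued M$^\natural$-convex functions with bounded effective domain.

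## 1. Introduction

L$^\natural$-convex functions extend submodular set functions to the integer lattice and can be minimized in polynomial time (see Murota [10, 11]). Fujishige, Hayashi, and Nagano [3] studied the minimization of the piecewise linear extension of such a function under one linear inequality. They assume integral data, positive weights, and a bounded effective domain whose minimum element is given. Their main theorem [3, Theorem 4.2] states the running time

$$\mathrm{O}((\mathbf{L}^\natural+\mathbf{SFM})\log B),\quad\text{and hence}\quad \mathrm{O}(\mathbf{SFM}\log K\log B). \tag{1.1}$$

Here $\mathbf{L}^\natural$ is the time for one L$^\natural$-convex minimization, $\mathbf{SFM}$ is Orlin's time bound for submodular function minimization, $B$ bounds the data, and $K$ is the width of the domain. Their Algorithm BS bisects an interval of Lagrange multipliers. After each bisection it moves one end of the interval to a breakpoint. The breakpoint is read off a subdifferential by solving a ratio problem, which in turn is solved by parametric submodular minimization.

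We show that the breakpoints are unnecessary. We attach an integer parameter to the objective function and search for two consecutive values whose minimizers lie on opposite sides of the constraint. A rounding argument shows that the segment joining these minimizers contains an optimal solution. In dimension $n$ this takes $\mathrm{O}(\log(nB))$ L$^\natural$-convex minimizations.

This already gives all that the counting argument of [3] yields. That argument claims $\mathrm{O}(\log B)$ iterations but omits a term $\log n$, and Algorithm BS can in fact take $B/2-1$ iterations (Section 5.3). We therefore prove (1.1) for our algorithm and not for BS. To obtain it exactly as stated, with no $\log n$, we add one short lemma for the case of small data.

The ingredients are classical. Interpolation between two Lagrangian minimizers is used in [3, Theorem 3.2]. Taking the slope of the chord through two solutions as the multiplier goes back at least to Handler and Zang [5]. Closest to our rounding step is the hull approach of Mehlhorn and Ziegelmann [9] for constrained shortest paths, whose analysis uses integrality through the areas of lattice triangles. Gupta and Zhu [4] recently used integrality to round a line search in a submodular polyhedron. The procedure in Lemma 4.2 is the known steepest descent method with upward moves [7, 11, 12]. Our contribution is the way these are combined, and in particular the parametrization, in which the required precision depends only on the values of the objective function.

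Section 2 fixes the problem and the results we quote. Section 3 proves the optimality criterion. Section 4 gives the algorithm and proves (1.1). Section 5 treats two extensions and the example for Algorithm BS.

## 2. Definitions and Problem Description

Let $E$ be a set of $n\ge1$ elements, let $\chi_X$ be the characteristic vector of $X\subseteq E$, and put $\mathbf 1=\chi_E$. For $f:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\mathrm{dom}f$, define

$$\hat f(p)=\int_0^1 f(\lfloor p+\theta\mathbf 1\rfloor)\,d\theta\qquad(p\in\mathbf R^E), \tag{2.1}$$

where rounding is componentwise. For $0\le\theta<1$, the points $\lfloor p+\theta\mathbf 1\rfloor$ are vertices of one Freudenthal simplex, they lie between $\lfloor p\rfloor$ and $\lceil p\rceil$, and their mean is $p$. Thus $\hat f$ is the piecewise linear extension used in [3], and it agrees with $f$ on $\mathbf Z^E$.

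The function $f$ is *L$^\natural$-convex* if $\hat f$ is convex. It is then *submodular* (see [2, Chapter VII] and [10]):

$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)\qquad(x,y\in\mathbf Z^E),$$

where $\vee$ and $\wedge$ are the componentwise maximum and minimum. By (2.1), L$^\natural$-convexity is preserved under positive scaling and addition of a linear function. We need the following standard fact.

**Lemma 2.1**: *Let $g$ be L$^\natural$-convex and let $z,z'\in\mathrm{dom}\,g$ satisfy $g(z')<g(z)$. Then $g(v)<g(z)$ for some $v\in\mathbf Z^E$ with $\|v-z\|_\infty\le1$. If $z'\ge z$, we can take $v\ge z$.*

(Proof) Put $p=z+(z'-z)/\|z'-z\|_\infty$. Convexity gives $\hat g(p)<g(z)$. By (2.1), some integral $v$ with $\lfloor p\rfloor\le v\le\lceil p\rceil$ has $g(v)<g(z)$. $\square$

Write $W(p)=\sum_{e\in E}w(e)p(e)$ and $w(E)=\sum_{e\in E}w(e)$. The problem is

$$(P):\quad\text{Minimize }\hat f(p)\quad\text{subject to }W(p)\le\beta,\quad p\in\mathbf R^E.$$

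In Sections 3 and 4 we make the assumptions of [3].

(i) $f$ is L$^\natural$-convex, $D=\mathrm{dom}f$ is finite, and the minimum element $u$ of $D$ is given.

(ii) $f$ is integer-valued on $D$, $w$ is a positive integral vector, and $\beta$ is an integer.

Let $B\ge2$ bound $|\beta|$, all $w(e)$, and $|f|$ on $D$. Let $K\ge2$ bound the $\ell_\infty$-diameter of $D$. The algorithm need not know $B$.

Arithmetic operations have unit cost, and EO denotes the time for one evaluation of the function passed to a subroutine. We put $\mathbf{SFM}=n^5\mathrm{EO}+n^6$, which is Orlin's bound [13]. (It is quoted in [3] with an extra factor $\log n$, which only weakens (1.1).) As in [3], the subroutines accept submodular set functions that take the value $+\infty$. The standard reduction to finite-valued functions is in [14], and it enlarges the values by a factor $\mathrm{O}(n)$.

We quote two running times for unconstrained minimization. They are used only in Theorem 4.3.

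**(Q1)** An integer-valued submodular set function with absolute values at most $M$, where $M\ge 2$, can be minimized in $\mathrm{O}((n^4\mathrm{EO}+n^5)\log M)$ time (Iwata [6]).

**(Q2)** We can take $\mathbf L^\natural=\mathrm{O}(\mathbf{SFM}\log K)$.

Estimate (Q2) is also quoted in [3], and it serves only to pass from the first bound in (1.1) to the second. It needs a word of explanation, because the scaling algorithm of [7, Theorem 2.11] makes $\mathrm{O}(n\log K)$ submodular minimizations. Each of these can be done in $\mathrm{O}(n^3\log^2n\cdot\mathrm{EO}+n^4\log^{\mathrm{O}(1)}n)=\mathrm{O}(\mathbf{SFM}/n)$ time, either in expectation [8] or deterministically in exact real arithmetic [1]. With either choice (Q2) holds in the corresponding sense.

## 3. An Integer Parameter and the Optimality

Define the integers

$$R=f(u)-\min f,\qquad N=R^2+1,\qquad T=Nw(E)+1. \tag{3.1}$$

Note that $0\le R\le2B$. For each integer $k\ge0$, let $\mathcal Z_k$ be the set of minimizers over $D$ of

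$$g_k=kf+NW.$$

We have $\mathcal Z_0=\{u\}$. For $k\ge1$, finding a point of $\mathcal Z_k$ is one L$^\natural$-convex minimization.

Every $x\in\mathcal Z_k$ has $f(x)\le f(u)$. This is trivial for $k=0$, and for $k\ge1$ it follows from $g_k(x)\le g_k(u)$ and $W(x)\ge W(u)$. Hence

$$f(x)-f(z)\le R\qquad(x\in\mathcal Z_k,\ z\in D). \tag{3.2}$$

**Theorem 3.1**: *Let $x\in\mathcal Z_k$ and $y\in\mathcal Z_{k+1}$ satisfy $W(x)\le\beta<W(y)$. Then the point $x^*$ of the segment $[x,y]$ with $W(x^*)=\beta$ is an optimal solution of $(P)$.*

(Proof) Put $a=f(x)-f(y)$, $b=W(y)-W(x)>0$, and $r=Nb-ka$. The inequalities $g_k(x)\le g_k(y)$ and $g_{k+1}(y)\le g_{k+1}(x)$ say that $0\le r\le a$. Also $a\le R$ by (3.2).

The function $h=bf+aW$ is integer-valued on $D$ and satisfies $h(x)=h(y)$ and $Nh=ag_k+rf$. So for every $z\in D$,

$$N\bigl(h(z)-h(x)\bigr)=a\bigl(g_k(z)-g_k(x)\bigr)+r\bigl(f(z)-f(x)\bigr)\ge-R^2>-N. \tag{3.3}$$

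By integrality, $h(z)\ge h(x)$. Averaging as in (2.1) gives $b\hat f(p)+aW(p)\ge h(x)$ for all $p\in\mathbf R^E$. Thus every $p$ with $W(p)\le\beta$ satisfies

$$b\hat f(p)+a\beta\ \ge\ h(x)\ \ge\ b\hat f(x^*)+a\beta,$$

where the last inequality follows from the convexity of $\hat f$ and $h(x)=h(y)$. Hence $\hat f(p)\ge\hat f(x^*)$. $\square$

The proof also shows that $-a/b$ is an optimal Lagrange multiplier, in the sign convention of [3]. The next lemma gives the upper end of the search.

**Lemma 3.2**: *Every $y\in\mathcal Z_T$ minimizes $f$, and hence $\hat f$.*

(Proof) Otherwise Lemma 2.1 gives $v$ with $f(v)\le f(y)-1$ and $W(v)\le W(y)+w(E)$. Then $g_T(v)\le g_T(y)-T+Nw(E)<g_T(y)$, a contradiction. $\square$

## 4. A Polynomial Algorithm

### 4.1. A binary search over the integers

**Algorithm** IS (integer search)

**Input**: The minimum element $u$ of $D$.

**Output**: An optimal solution of $(P)$, or a report of infeasibility.

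**Step 1**: If $W(u)>\beta$, report that no point of $\mathrm{dom}\hat f$ is feasible and stop. Otherwise minimize $f$, compute $R,N,T$ by (3.1), and find $y\in\mathcal Z_T$. If $W(y)\le\beta$, return $y$.

**Step 2**: Put $(i,x)\leftarrow(0,u)$ and $j\leftarrow T$. While $j-i>1$ do (\*):

(\*) Put $k\leftarrow\lfloor(i+j)/2\rfloor$ and find $z\in\mathcal Z_k$. If $W(z)\le\beta$, put $(i,x)\leftarrow(k,z)$. Otherwise put $(j,y)\leftarrow(k,z)$.

**Step 3**: Return $x^*=x+\dfrac{\beta-W(x)}{W(y)-W(x)}\,(y-x)$.

(End)

### 4.2. Validity and running time

**Theorem 4.1**: *Under* (i) *and* (ii), *Algorithm* IS *solves $(P)$ with at most $2+\lceil\log_2T\rceil=\mathrm{O}(\log(nB))$ L$^\natural$-convex minimizations.*

(Proof) The answers in Step 1 are correct because $u$ minimizes $W$ on $\mathrm{dom}\hat f$ and by Lemma 3.2. Step 2 maintains $x\in\mathcal Z_i$, $y\in\mathcal Z_j$, and $W(x)\le\beta<W(y)$. After at most $\lceil\log_2T\rceil$ executions of (\*) we have $j=i+1$, and Theorem 3.1 applies. Finally, $T\le(4B^2+1)nB+1$. $\square$

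The rest of the algorithm takes $\mathrm{O}(n)$ operations per minimization and $\mathrm{O}(1)$ evaluations of $f$. So (1.1) is proved whenever $\log n=\mathrm{O}(\log B)$. For smaller data, the subproblems themselves become easy.

**Lemma 4.2**: *For $k\ge1$, a point of $\mathcal Z_k$ can be found by minimizing at most $R+1$ submodular set functions of the form $X\mapsto g_k(z+\chi_X)-g_k(z)$ with $z\in D$.*

(Proof) Start from $z=u$. Let $z'$ minimize $g_k$ among the points $z+\chi_X$ $(X\subseteq E)$. If $g_k(z')<g_k(z)$, move to $z'$ and repeat. Otherwise stop. Each move raises $W$ and lowers $g_k$, so it lowers $f$ by at least one. Hence there are at most $R$ moves.

We claim that $z\le z^*$ for some $z^*\in\mathcal Z_k$ throughout. This is clear for $z=u$. If it holds before a move, then $z\le z'\wedge z^*\le z'$, so $g_k(z'\wedge z^*)\ge g_k(z')$ by the choice of $z'$. Submodularity gives $g_k(z'\vee z^*)\le g_k(z^*)$, so $z'\vee z^*$ is a minimizer above $z'$. This proves the claim. When the procedure stops, Lemma 2.1 excludes $g_k(z^*)<g_k(z)$. Hence $z\in\mathcal Z_k$. $\square$

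**Theorem 4.3**: *Under* (i) *and* (ii), *Algorithm* IS *can be implemented to solve $(P)$ in $\mathrm{O}((\mathbf L^\natural+\mathbf{SFM})\log B)$ time. With the subroutine of* (Q2), *the time is $\mathrm{O}(\mathbf{SFM}\log K\log B)$.*

(Proof) Put $C=\max\{2,R,\max_e w(e)\}\le2B$. This number is known once $f$ has been minimized in Step 1, and $\log T=\mathrm{O}(\log(nC))$.

If $C\ge\sqrt n$, then $\log T=\mathrm{O}(\log B)$, and Theorem 4.1 gives the time $\mathrm{O}(\mathbf L^\natural\log B)$.

If $C<\sqrt n$, then $\log T=\mathrm{O}(\log n)$, and we find the points of $\mathcal Z_k$ by Lemma 4.2. This takes $\mathrm{O}(\sqrt n\log n)$ submodular minimizations in all. The finite values of these set functions are integers of absolute value at most $(2B+1)T$. By (Q1), the time after the first minimization of $f$ is

$$\mathrm{O}\bigl(\sqrt n\,\log n\cdot(n^4\mathrm{EO}+n^5)\log(nB)\bigr)=\mathrm{O}(\mathbf{SFM}\log B),$$

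because $\log(nB)=\mathrm{O}(\log n\log B)$ and $\sqrt n\log^2n=\mathrm{O}(n)$.

This proves the first bound. The second follows by substituting (Q2). $\square$

## 5. Extensions and Related Algorithms

### 5.1. Weights of arbitrary sign

Let $w$ be any integral vector with $|w(e)|\le B$, and suppose that some point of $D$ is given. The restriction of $W$ to $D$ is L$^\natural$-convex, so one more minimization gives a point $u\in\mathcal Z_0$. Use this $u$ in place of the minimum element, and replace $w(E)$ by $\sum_e|w(e)|$ in (3.1) and Lemma 3.2.

Inequality (3.2) still holds for $k\ge1$ and for $x=u$, which are the only cases that arise. The proofs of Theorem 3.1, Lemma 3.2, and Theorem 4.1 are otherwise unchanged. Hence $(P)$ is solved with $\mathrm{O}(\log(nB))$ L$^\natural$-convex minimizations. The line search in a generalized polymatroid used in [3, Section 5.1] is not needed.

### 5.2. M$^\natural$-convex functions

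Let $f$ be an integer-valued M$^\natural$-convex function with finite effective domain $D$, and let $\hat f$ now denote its convex closure. Let $w$ and the given point be as in Section 5.1. We use the following facts from [10, Chapter 6].

- $\hat f=f$ on $\mathbf Z^E$.
- The restriction of $W$ to $D$ and the functions $g_k$ $(k\ge1)$ are M$^\natural$-convex.
- If $y\in D$ does not minimize $f$, then some point $y\pm\chi_{\{e\}}$ or $y+\chi_{\{e\}}-\chi_{\{e'\}}$ has a smaller value.

Each finite value $\hat f(p)$ is an average of values of $f$ at points with mean $p$, so the proof of Theorem 3.1 applies. The third fact gives Lemma 3.2 with $T=2N\max_e|w(e)|+1$. Thus Algorithm IS, started as in Section 5.1, solves $(P)$ with $\mathrm{O}(\log B)$ M$^\natural$-convex minimizations.

### 5.3. The number of iterations of Algorithm BS

For a minimizer $z$ of some function $f-\alpha W$, let $[\hat\lambda_z,\hat\mu_z]$ be the interval of all $\alpha$ for which $z$ is a minimizer. Algorithm BS starts with $x=u$ and an infeasible minimizer $y$ of $f$. While $\hat\mu_x<\hat\lambda_y$, it minimizes $f-\alpha W$ at the midpoint $\alpha$ of these two numbers. The result replaces $x$ if it is feasible, and $y$ otherwise.

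The proof in [3] bounds a nonzero gap $\hat\lambda_y-\hat\mu_x$ from below by $1/B^2$. The denominators involved are sums of weights, however, so the argument gives only $1/w(E)^2$. The following example shows that the difference matters.

Let $E$ be the disjoint union of $E_1,\dots,E_m$ with $|E_i|=2^i$. Take $w=\mathbf 1$, $\beta=-1$, and

$$f(z)=-\sum_{i=1}^m\min_{e\in E_i}z(e)\qquad(z\in D=\{-2,-1,0\}^E).$$

The same formula gives $\hat f$ on $[-2,0]^E$, so $f$ is L$^\natural$-convex. Here $B=2m$ and $K=2$. For $\alpha<0$, a minimizer of $f-\alpha W$ equals $-2$ on $E_i$ if $|\alpha|>2^{-i}$, and $0$ on $E_i$ if $|\alpha|<2^{-i}$. In case of equality both choices are optimal.

Let $x_j$ equal $-2$ on $E_j\cup\dots\cup E_m$ and $0$ elsewhere. Algorithm BS starts from $x=x_1$ and $y=\mathbf 0$, and we have $\hat\mu_{x_j}=-2^{-j}$ and $\hat\lambda_{\mathbf 0}=-2^{-m}$. For $j<m$, their midpoint satisfies $2^{-j-1}<|\alpha|<2^{-j}$. The unique minimizer is then the feasible point $x_{j+1}$. Hence BS performs $m-1=B/2-1$ iterations.

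## 6. Concluding Remarks

The bound (1.1) has been obtained from a plain binary search and the rounding inequality (3.3). Theorem 4.1 uses discrete convexity only through the convexity of $\hat f$ and Lemma 2.1. Submodularity itself enters only in Lemma 4.2 and in the unconstrained subroutines. Like the method of [3], the argument is confined to a single inequality constraint.
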